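# THE $\mathbb L^1$-RISK OF THE MAXIMUM LIKELIHOOD ESTIMATOR AT EVERY CONVEX OR $k$-MONOTONE DENSITY

Claude

*Autonomous unpublished manuscript*

Fix $k\ge2$. We determine, up to factors depending only on $k$, the $\mathbb L^1$-risk of the maximum likelihood estimator of a $k$-monotone density on $(0,\infty)$, for every such density $f$ and every sample size $n$. The case $k=2$ is that of decreasing convex densities. The risk has the order of an infimum over partitions into intervals. Each interval contributes the $\mathbb L^1$-distance from $f$ to the polynomials of degree less than $k$, plus $(p/n)^{1/2}$, where $p$ is its probability. No logarithmic factor appears, and no further assumption on smoothness, boundedness or tails is needed. The same quantity is the order of the minimax risk over the $k$-monotone densities in the $\mathbb L^1$-ball of that radius around $f$.

*Key words and phrases.* Convex densities, $k$-monotone densities, maximum likelihood, local nonasymptotic risk.

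## 1. Introduction

A shape-constrained maximum likelihood estimator has no smoothing parameter. One would like to know how well it smooths for the density and the sample size at hand. Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and let
$$R_n(f,\tilde f)=\mathbb E_f\|\tilde f-f\|_1$$
be the risk of an estimator $\tilde f$. For decreasing $f$, Birgé (1989) bounded the risk of the Grenander estimator by a multiple of the smallest bias-plus-error bound available for a histogram. He suggested that this bound measures the difficulty of estimating $f$, and he asked about other estimators and about criteria of optimality. We answer these questions for monotonicity constraints of every finite order $k\ge2$.

Throughout, *polynomial* means polynomial of degree less than $k$. The letters $c,C$ denote positive constants which depend only on $k$ and may change from line to line. For $x,y>0$ put $e_y(x)=(y-x)_+^{k-1}$. Let $\mathscr K$ be the cone of integrable functions on $(0,\infty)$ of the form
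$$g=\int e_y\,\mu_g(dy),\qquad \mu_g\ge0. \tag{1.1}$$
The densities in $\mathscr K$ form the class $\mathscr F_k$ of $k$-monotone densities [Williamson (1956)]. We write $\hat f$ for the maximum likelihood estimator over $\mathscr F_k$. For its existence, see Groeneboom, Jongbloed and Wellner (2001) and Balabdaoui and Wellner (2010).

For an interval $J$, let $l(J)$ be its length, and set
$$f(J)=\int_Jf,\qquad b(f,J)=\inf_P\int_J|f-P|,$$
where $P$ runs over the polynomials. A polynomial fitted on $J$ has a bias of order $b(f,J)$ and a random error of order at most $(f(J)/n)^{1/2}$. The analogue of Birgé's functional is therefore
$$\mathscr L_k(f,z)=\inf_{\mathscr J}\sum_{J\in\mathscr J}\left[b(f,J)+z\,f(J)^{1/2}\right], \tag{1.2}$$
where $\mathscr J$ runs over the finite partitions of $(0,\infty)$ into intervals.

Our main result (Theorem 1) is that, for all $f\in\mathscr F_k$ and $n\ge1$,
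$$c\,\mathscr L_k(f,n^{-1/2})\le R_n(f,\hat f)\le C\,\mathscr L_k(f,n^{-1/2}). \tag{1.3}$$
Theorem 2 shows that no estimator improves on this order uniformly over the members of $\mathscr F_k$ within distance $\mathscr L_k(f,n^{-1/2})$ of $f$. It also follows that the risk is at most $C(m/n)^{1/2}$ when $\mu_f$ consists of $m$ atoms, wherever they lie, and we can identify all the $f\in\mathscr F_k$ at which the rate is $n^{-1/2}$.

Several kinds of earlier results bear on (1.3).

- The pointwise limit theory is due to Groeneboom, Jongbloed and Wellner (2001) for $k=2$. Balabdaoui and Wellner (2007) treated larger $k$, subject to a conjecture on splines. Gao and Wellner (2009) obtained the Hellinger rate $n^{-k/(2k+1)}$ for bounded densities with compact support.
- Bounds that adapt to the number of pieces, up to logarithmic factors, were given by Guntuboyina and Sen (2015) for convex regression and by Kim, Guntuboyina and Samworth (2018) for log-concave densities. The latter paper avoids the logarithm near some log-affine densities.
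- Baraud and Birgé (2016) obtained adaptive Hellinger bounds, again with logarithms, for $\rho$-estimators. These include maximum likelihood estimators on convex models [Baraud and Birgé (2018)].
- The closest $\mathbb L^1$ bounds, with a term $(m/n)^{1/2}$ for $m$ pieces, are those of Acharya, Diakonikolas, Li and Schmidt (2017) and Baraud, Halconruy and Maillard (2022). They concern estimators built for that loss.

We know of no earlier proof of either inequality in (1.3), even for $k=2$.

Birgé's proof compares the estimator with its versions on subintervals, and uses the fact that pooling adjacent violators reduces the $\mathbb L^1$-error. This tool is not available for $k\ge2$. Even the Marshall inequality that Dümbgen, Rufibach and Wellner (2007) obtained for the convex maximum likelihood estimator is one-sided.

We shall instead localize the likelihood equations. Cutting off a perturbation creates negative mass in (1.1), and $\mu_f$ may have no mass nearby to absorb it. We therefore introduce a deterministic $\bar f\in\mathscr K$ which is as curved as its distance from $f$ allows. Its mixing measure absorbs the negative mass. Its maximality limits the curvature of all other functions near $f$, and hence their entropy.

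The slowly varying weights used below come from decay estimates for elliptic equations [Agmon (1982)], and the adaptive partitions go back to Birman and Solomjak (1967). Spline perturbations of the likelihood already appear in the limit theory cited above.

Two limitations should be noted. The constants are large, and we do not follow their dependence on $k$. Also, $f$ is always assumed to belong to $\mathscr F_k$.

## 2. A partition adapted to the density

Fix $f\in\mathscr F_k$ and $n$. Nothing in this section depends on the observations.

The quantiles of $f$ divide $(0,\infty)$ into $n$ *cells* $Q$ of probability $1/n$. They have the form $(a,b]$, except for the last, which is unbounded. A *block* is an interval which is a union of cells. With $0/0=0$, put
$$\varphi(u)=\frac{u^2}{f+|u|},\qquad \Phi_A(u)=n\int_A\varphi(u),\qquad \|u\|_A=\Big[\sum_{Q\subset A}\Big(n\int_Q|u|\Big)^2\Big]^{1/2},$$
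the last for blocks $A$. We write $\Phi$ for $\Phi_{(0,\infty)}$.

The function $\varphi$ is even and convex in $u$. It satisfies $\varphi(\lambda u)\le\max(\lambda,\lambda^2)\varphi(u)$ for $\lambda\ge0$, and $\varphi(u+u')\le2\varphi(u)+2\varphi(u')$. The Cauchy–Schwarz inequality gives
$$n\int_A|u|\le[nf(A)\Phi_A(u)]^{1/2}+\Phi_A(u),\qquad \|u\|_A\le\Phi_A(u)^{1/2}+\Phi_A(u). \tag{2.1}$$

Each $v\in\mathscr K-\mathscr K$ has a signed mixing measure $\mu_v$. If $\psi$ vanishes near $0$ and $\psi^{(k-1)}$ is Lipschitz, then Taylor's formula and Fubini's theorem give
$$(k-1)!\int\psi\,d\mu_v=\int\psi^{(k)}v. \tag{2.2}$$

We shall also use the fact that $ge_a\in\mathscr K$ whenever $g\in\mathscr K$. Indeed, $e_ye_a$ is a nonnegative combination of the functions $(\min(y,a)-x)_+^i$ with $i\ge k-1$, and each of these has the form (1.1).

*Cutting off a function.* The first lemma cuts off $v$ at the cost of $k$ new knots.

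**LEMMA 1.** *Let $0\le a<t_1<\dots<t_k$ and $J=(a,t_k)$. Put $c_l=\prod_{l'\ne l}(t_l-t_{l'})^{-1}$ and $G=\sum_lc_le_{t_l}$. Let $v\in\mathscr K-\mathscr K$, and let $w$ be continuous, with $w\ge|v|$ and $w\ge\eta e_{t_k}$ for some $\eta>0$. For $x\in J$, let $w^+(x)$ be the mean of $w$ on $[x,(x+t_k)/2]$, and let $w^+=0$ off $J$.*

*Then $\Phi(w^+)\le2\Phi_J(w)$. Moreover, there are $\varepsilon>0$, numbers $\sigma_l$, and a function $\chi$ with values in $[0,1]$, equal to $1$ on $(0,a]$ and to $0$ on $[t_k,\infty)$, such that*
$$\varepsilon G1_J\le w^+,\qquad|\sigma_l|\le C\varepsilon|c_l|,\qquad\Big|\int\chi(y)e_y\,\mu_v(dy)+\sum_l\sigma_le_{t_l}-\chi v\Big|\le Cw^+. \tag{2.3}$$

**PROOF.** Since $f$ decreases, Jensen's inequality bounds $\varphi(w^+)(x)$ by the mean of $\varphi(w)$ on $[x,(x+t_k)/2]$. Integration in $x$ gives the first assertion, with constant $2\log2$.

By the Hermite–Genocchi formula [see de Boor (2005)], the divided difference of $y\mapsto e_y(x)$ at distinct nodes $y_1,\dots,y_k$ equals $\Pr[\sum\lambda_ly_l>x]$, where $\lambda$ is uniform on the simplex. In particular,
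$$G(x)=\Pr\Big[\sum_{l<k}\lambda_l(t_k-t_l)<t_k-x\Big].$$
For $x\in J$, this event lies in the box with sides $\min\{1,(t_k-x)/(t_k-t_l)\}$, $l<k$, and it contains that box scaled by $1/k$. If $\pi(x)$ is the volume of the box, we get $c\pi\le G\le C\pi$ on $J$. It follows that $\varepsilon=\inf_Jw^+/G$ is positive.

Choose $x_0\in J$ with $w^+(x_0)\le2\varepsilon G(x_0)$, and put $d=t_k-x_0$. Choose a closed interval $W\subset[x_0,x_0+d/2]$ of length $d/(6k)$ which contains no $t_l$. Let $\chi$ decrease smoothly from $1$ to $0$ across $W$, with $|\chi^{(j)}|\le Cd^{-j}$ for $j\le k$. For $y\in W$ we have $|y-t_l|\le\max(d,t_k-t_l)$. Hence
$$\int_W|v|\le d\varepsilon G(x_0),\qquad\prod_{l'\ne l}|y-t_{l'}|\le\frac{Cd^{k-1}}{G(x_0)}\quad(y\in W,\ l\le k). \tag{2.4}$$

Let $L_l(y)=c_l\prod_{l'\ne l}(y-t_{l'})$ be the Lagrange polynomials, and put $\sigma_l=\int(1-\chi)L_l\,d\mu_v$. The $k$th derivative of $(1-\chi)L_l$ vanishes off $W$. On $W$ it is at most $Cd^{-k}\sup_W|L_l|$, by Markov's inequality for polynomials. Thus (2.2) and (2.4) give $|\sigma_l|\le C\varepsilon|c_l|$.

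Fix $x$, and put $K(y)=e_y(x)-\sum_lL_l(y)e_{t_l}(x)$. The expression to be bounded in the last part of (2.3) equals $-\int\psi\,d\mu_v$ at $x$, where
$$\psi(y)=(\chi(x)-\chi(y))e_y(x)-(1-\chi(y))\sum_lL_l(y)e_{t_l}(x).$$
Formula (2.2) applies to $\psi$, and $\psi^{(k)}=-\sum_{j\ge1}\binom kj\chi^{(j)}K^{(k-j)}$ almost everywhere.

If $x\notin J$, then $K=0$ on $W$. If $x\in J$ and $y\in W$, Newton's remainder formula gives
$$K(y)=(G_y(x)-G(x))\prod_{l<k}(y-t_l),$$
where $G_y(x)\in[0,G(x)]$ is the divided difference at $t_1,\dots,t_{k-1},y$. By (2.4), the bound
$$|K^{(i)}|\le Cd^{k-1-i}G(x)/G(x_0)\quad\text{on }W$$
holds for $i=0$. Markov's inequality extends it to all $i<k$. This is immediate if $x\notin W$, since $K$ is then a polynomial on $W$. If $x\in W$, first subtract $e_y(x)$, which satisfies the same bounds because $G(x)\ge cG(x_0)$.

Finally, (2.2) and (2.4) give $|\int\psi\,d\mu_v|\le C\varepsilon G(x)\le Cw^+(x)$. $\square$

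*Capacity and zones.* For a block $A$ and $g\in\mathscr K$, define
$$d_A(y)=\inf_P\|e_y-P\|_A,\qquad V(g,A)=\int d_A\,d\mu_g.$$
The function $d_A$ vanishes outside the interior of $A$. The quantity $V$ is linear in $g$ and increases with $A$. By Minkowski's inequality,
$$\inf_P\|g-P\|_A\le V(g,A). \tag{2.5}$$

The *capacity* of $g$ on $A$ is
$$\Gamma(g,A)=\max\sum_l\min\{1,V(g,A_l)\}^{3/4},$$
where the maximum is over families of disjoint blocks $A_l\subset A$. Write $\Gamma(g)=\Gamma(g,(0,\infty))$, so that $\Gamma(g)\le n$. If $A$ is split into two blocks $A',A''$, then
$$0\le\Gamma(g,A)-\Gamma(g,A')-\Gamma(g,A'')\le1. \tag{2.6}$$

We shall use the following *merging procedure* at a level $\delta\in(0,1]$. Start from a partition of $A$ into blocks. Going from left to right, merge consecutive pieces for as long as $V(g,\cdot)\le\delta$. Each resulting block is an original piece or has $V\le\delta$. The union of two consecutive resulting blocks has $V>\delta$, so there are at most $2\Gamma(g,A)\delta^{-3/4}+1$ of them.

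Now choose $\bar f\in\mathscr K$ which maximizes
$$\Gamma(g)-\Phi(g-f),\qquad g\in\mathscr K, \tag{2.7}$$
to within $1/n$. Write $\bar\mu=\mu_{\bar f}$. Comparison with $g=f$ gives $\Phi(\bar f-f)\le n+1$.

Starting at $0$, take successively the shortest blocks on which $\bar f$ has capacity at least $64k$, and keep the remainder, if any, as a last block. This defines the *zones* $Z_1,\dots,Z_N$. By (2.6), $\Gamma(\bar f,Z_j)\le64k+2$ for all $j$, while $\Gamma(\bar f,Z_j)\ge64k$ for $j<N$. Zones with any other integer index are taken to be empty. Put
$$p_j=f(Z_j),\qquad\Phi_j=\Phi_{Z_j},\qquad\mathscr S=\sum_j(p_j/n)^{1/2}.$$
Since $p_j\ge1/n$ for $1\le j\le N$, we have $N/n\le\mathscr S\le1$.

**LEMMA 2.** *Let $v=g_1-g_2$ with $g_1,g_2\in\mathscr K$. Let $(\theta_j)_{j\in\mathbb Z}$ be a sequence in $[0,1]$, and put $\Delta_j=|\theta_{j+1}-\theta_j|$. There are $s\in\mathscr K-\mathscr K$ and functions $\theta$ and $u\ge0$ such that, on each zone $Z_j$, the function $\theta$ lies between $\theta_j$ and $\theta_{j+1}$, and*
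$$|s-\theta v|\le\Delta_ju,\qquad u\le C(g_1+g_2+\bar f),\qquad\Phi_j(u)\le C(1+\Phi_j(v)), \tag{2.8}$$
$$|\mu_s-\theta\mu_v|\le C\Delta_j(1+\Phi_j(v))\,\bar\mu. \tag{2.9}$$
*The restriction of $s$ to $Z_j$ depends on the sequence only through $\theta_j$ and $\theta_{j+1}$.*

**PROOF.** Fix $j<N$. For some $i\ge0$, the zone $Z_j$ contains at least $2k\,2^{2i/3}$ disjoint blocks with $V(\bar f,\cdot)\ge2^{-i}$. Otherwise its capacity would be at most
$$\sum_{i\ge0}2k\,2^{2i/3}\,2^{-3(i-1)/4}<64k.$$
Put $m=\lceil2^{2i/3}\rceil$, and form $m$ groups, each made of $k$ successive blocks of this family. Every such block has $V(\bar f,\cdot)\ge m^{-3/2}$.

Let $w=|v|+\eta\bar f$, where $\eta\in(0,1]$ is so small that $\Phi(\eta\bar f)\le1$. Put $E=1+\Phi_j(v)$, so that $\Phi_j(w)\le2E$. The convex hulls $H$ of the groups are disjoint. Keep the groups with $\Phi_H(w)\le4E/m$; there are at least $m/2$ of them.

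For a kept group $A_1,\dots,A_k$, draw independent points $t_l$ with laws $d_{A_l}\,d\bar\mu/V(\bar f,A_l)$. Almost surely $\bar\mu[t_k,\infty)>0$, so Lemma 1 applies with $a=\inf H$. Its choices can be made measurably in $(t_l)$, for instance by taking $x_0$ rational.

On $A_l$, the function $G$ is a polynomial plus $c_le_{t_l}$. Therefore (2.3) and (2.1) give
$$|\sigma_l|\,d_{A_l}(t_l)\le C\varepsilon\|G\|_H\le C\|w^+\|_H\le CEm^{-1/2}.$$
The mean of the random measure $\sum_l|\sigma_l|\delta_{t_l}$ is consequently at most $CEm\,1_H\bar\mu$.

Average the functions $\int\chi(y)e_y\,\mu_v(dy)+\sum\sigma_le_{t_l}$ over the points $t_l$ and over the kept groups. Call the result $v_j$, and let $\chi_j$ be the corresponding average of $\chi$. Each group has weight at most $2/m$, and the hulls are disjoint. Hence
$$|\mu_{v_j}-\chi_j\mu_v|\le CE\,1_{Z_j}\bar\mu.$$
The difference $v_j-\chi_jv$ vanishes off $Z_j$. On $Z_j$, put $u=|v_j-\chi_jv|$. Then $\Phi_j(u)\le CE$ by convexity. Also $u\le C(g_1+g_2+\bar f)$, because the members of $\mathscr K$ decrease.

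To finish, put $u=0$ on $Z_N$, and take
$$s=\theta_Nv+\sum_{j=1}^{N-1}(\theta_j-\theta_{j+1})v_j,\qquad\theta=\theta_N+\sum_{j=1}^{N-1}(\theta_j-\theta_{j+1})\chi_j.\qquad\square$$

When $\theta_j=\theta_{j+1}=1$ and all other terms vanish, we call $s$ the *localization of $v$ at $j$*. It equals $v$ on $Z_j$, and both $s$ and $\mu_s$ vanish outside $Z_{j-1}\cup Z_j\cup Z_{j+1}$.

**PROPOSITION 1.** *For every zone $Z_j$ and every $g\in\mathscr K$,*
$$\Phi_j(\bar f-f)\le C,\qquad\Gamma(g,Z_j)\le C\Big[1+\sum_{|i-j|\le1}\Phi_i(g-f)\Big]^{3/4}. \tag{2.10}$$
*In particular, $\|\bar f-f\|_1\le C\mathscr S$.*

**PROOF.** Apply Lemma 2 to $v=f-\bar f$ with $\theta_i=(1-\kappa)^{|i-j|}$, where $\kappa\le1/4$ will be chosen below. Put $E_i=\Phi_i(v)\le n+1$. On $Z_i$ we have $\theta_i/2\le\theta\le2\theta_i$ and $\Delta_i\le2\kappa\theta_i$.

Let $g'=\bar f+\varepsilon s$. By (2.9),
$$\mu_{g'}\ge(1-\varepsilon b_i)\bar\mu\ \text{ on }Z_i,\qquad b_i=2\theta_i+C\kappa\theta_i(1+E_i).$$
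Take $\varepsilon=c/n\le1$, with $c$ so small that all $\varepsilon b_i\le1$. Then $g'\in\mathscr K$.

Consider a family of blocks which attains $\Gamma(\bar f)$. When $\bar f$ is replaced by $g'$, the term of a block loses at most the fraction $\varepsilon\sum b_i$ of its value, the sum being over the zones it meets. The terms of the blocks meeting a given zone add up to at most $64k+4$. Hence
$$\Gamma(g')\ge\Gamma(\bar f)-C\varepsilon\sum_ib_i.$$

On the other hand, $g'-f=-(1-\varepsilon\theta)v+\varepsilon(s-\theta v)$, and $|s-\theta v|\le4\kappa\theta u$. By convexity,
$$\varphi(g'-f)\le(1-\varepsilon\theta)\varphi(v)+4\kappa\varepsilon\theta\varphi(u).$$
Since $g'$ cannot improve (2.7) by more than $1/n$, we obtain
$$\sum_{i=1}^N\theta_i\left[E_i/2-C\kappa(1+E_i)-C\right]\le\frac1{n\varepsilon}\le C.$$
The constants here do not depend on $\kappa$. Fixing $\kappa$ small enough gives $E_j\le C$. The bound on $\|\bar f-f\|_1$ then follows from (2.1).

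For the second inequality, let $E$ be the bracket in (2.10), and let $s$ be the localization of $g-\bar f$ at $j$. By the first inequality, $\Phi_i(g-\bar f)\le CE$ for $|i-j|\le1$. Put $g'=\bar f+\varepsilon s$ with $\varepsilon=c/E$. For small $c$, Lemma 2 gives
$$\mu_{g'}\ge\varepsilon\theta\mu_g\ge0,\qquad\Phi(g'-f)\le\Phi(\bar f-f)+C.$$
The measures $\mu_{g'}$ and $\bar\mu$ agree outside three zones. By (2.6),
$$\Gamma(g')\ge\Gamma(\bar f)-C+\varepsilon^{3/4}\Gamma(g,Z_j).$$
The choice of $\bar f$ now forces $\varepsilon^{3/4}\Gamma(g,Z_j)\le C$. $\square$

*Comparison with the functional.* The zones are not explicit, but $\mathscr S$ can be identified.

**LEMMA 3.** *There is $c_0>0$, depending only on $k$, with the following property. Let $T$ be an interval with $b(f,T)<c_0f(T)$. Then $f$ varies by a factor of at most $2$ between the quantiles of orders $1/2-c_0$ and $1/2+c_0$ of its normalized restriction to $T$.*

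**PROOF.** Take $c_0\le1/8$. Then $T$ must be bounded, and we may rescale so that $T=(0,1)$ and $f(T)=1$. A polynomial $P$ with $\int_T|f-P|<c_0$ satisfies $|P|+|P'|\le C$ on $T$. The two quantiles $x_-<x_+$ are therefore at distance at least $c$ from the endpoints, with $c$ independent of $c_0$.

Monotonicity gives $f(x_+)\ge1/4$, and hence $x_+-x_-\le8c_0$. Compare $f(x_-)$ with the mean of $f$ over the interval of length $c_0^{1/2}$ to its left, and $f(x_+)$ with the corresponding mean to its right. This gives $f(x_-)-f(x_+)\le Cc_0^{1/2}$, which is at most $f(x_+)$ for small $c_0$. $\square$

We fix an odd integer $L\ge3/(2c_0)$.

**PROPOSITION 2.** *We have $c\mathscr S\le\mathscr L_k(f,n^{-1/2})\le C\mathscr S$. Moreover, for every density $g$,*
$$\mathscr L_k(g,n^{-1/2})\le C\mathscr S+2\|g-f\|_1. \tag{2.11}$$

**PROOF.** By (2.10), $\Gamma(f,Z_j)\le C$. Merging cells at level $1$ divides each zone into at most $C$ blocks $A$, each of which is a cell or has $V(f,A)\le1$. In both cases $b(f,A)\le(f(A)/n)^{1/2}$, by (2.5) and Cauchy–Schwarz in the second case. Furthermore,
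$$b(g,A)\le b(f,A)+\int_A|g-f|,\qquad\Big(\frac{g(A)}n\Big)^{1/2}\le\Big(\frac{f(A)}n\Big)^{1/2}+\frac1n+\int_A|g-f|.$$
Summation proves (2.11), which contains the upper bound for $\mathscr L_k(f,n^{-1/2})$.

For the lower bound, fix a partition $\mathscr J$ and an interval $T\in\mathscr J$ of positive probability. Identify $T$ with $(0,1)$ through its conditional distribution function. Divide each interval $(2^{-i-1},2^{-i}]$, $i\ge1$, and its mirror image into $L$ equal parts $W$. Let $W'$ and $W''$ be the concentric dilates of $W$, in this scale, by the factors $3$ and $L$. The $W''$ lie in $T$ and have bounded overlap, and $\sum_Wf(W)^{1/2}\le Cf(T)^{1/2}$.

Put $\delta_W=(f(W)/n)^{1/2}$. We claim that, for every $\eta\in(0,1)$,
$$\sum_j\Big(\frac{f(Z_j\cap W)}n\Big)^{1/2}\le C_\eta[\delta_W+b(f,W'')]+\eta\int_{W'}|\bar f-f|, \tag{2.12}$$
where $C_\eta$ depends only on $k$ and $\eta$. If $W$ contains exactly $m$ zones, the left-hand side is at most $(m+2)^{1/2}\delta_W$. Since $m\le nf(W)$, we have $m^{1/2}\delta_W\le f(W)$. This settles the case $b(f,W'')\ge c_0f(W'')$.

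In the other case, $f$ varies by a factor of at most $2$ on $W'$. For a block $A\subset W$ and $y\in A$, this gives
$$d_A(y)\le\|e_y\|_A\le C\big(l(A)/l(W)\big)^{k-1/2}\,l(W)^k/\delta_W.$$
Summing over disjoint blocks with Hölder's inequality bounds the capacity of the union of the $m$ zones. We obtain
$$m\le C\big[\bar\mu(W)\,l(W)^k/\delta_W\big]^{3/4}.$$

The interval $W'$ extends at least $l(W)/2$ beyond $W$ on each side. Apply (2.2) to a smooth nonnegative bump which equals $1$ on $W$ and is supported in $W'$. Its $k$th derivative is orthogonal to the polynomials, so $\bar\mu(W)l(W)^k\le Cb(\bar f,W')$. Thus
$$m^{1/2}\delta_W\le C\delta_W^{5/8}\,b(\bar f,W')^{3/8},$$
and Young's inequality proves (2.12).

Summing (2.12) over $W$ and $T$ gives
$$\mathscr S\le CC_\eta\sum_{T\in\mathscr J}\big[b(f,T)+(f(T)/n)^{1/2}\big]+C\eta\|\bar f-f\|_1.$$
By Proposition 1, the last term is at most $\mathscr S/2$ for a small fixed $\eta$. $\square$

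## 3. Nonasymptotic risk of the maximum likelihood estimator

Write $\nu(\xi)=\sum_i\xi(X_i)-n\int\xi f$. We first show that a bound on capacity over a convex class controls this process, with no dependence on $n$.

**LEMMA 4.** *Let $I$ be a block, $R\ge3$, $1\le E\le R^2$ and $t\ge\log R$. Let $\mathscr G\subset\mathscr K$ be a convex set containing $f$, with $\Phi_I(g-f)\le E$ and $\Gamma(g,I)\le R$ for all $g\in\mathscr G$. Let $\psi(x,a,b)$ be measurable, defined for $f(x)>0$ and real $a,b$, with*
$$|\psi|\le1,\qquad|\psi(x,a,b)-\psi(x,a',b')|\le(|a-a'|+|b-b'|)/f(x).$$
*Write $\psi[g,g'](x)=\psi(x,g(x),g'(x))$, and suppose that $\psi[g_*,g_*]=0$ for some $g_*\in\mathscr G$. Then, outside an event of probability at most $Ce^{-t}$,*
$$|\nu(1_I\psi[g,g'])|\le C\big[(ERt)^{1/2}+Rt\big]\qquad\text{for all }g,g'\in\mathscr G.$$

**PROOF.** Put $V^*(A)=\sup_{g\in\mathscr G}V(g,A)$, and let $0<\delta\le1$. Suppose that $M$ disjoint blocks of $I$ have $V^*>\delta$. The average of $M$ functions witnessing this belongs to $\mathscr G$, and it has capacity at least $M(\delta/M)^{3/4}$. Hence
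$$M\le R^4\delta^{-3}. \tag{3.1}$$

*Reduction to good cells.* Let $Q^*$ be the union of a cell $Q$ and its two neighbours. Call $Q$ *good* if both neighbours exist, $Q^*\subset I$, and $f$ varies by a factor of at most $2$ on $Q^*$.

Suppose that a cell is not good, and that the block $T$ of $L$ cells centred on it lies in $I$. Lemma 3 and (2.5) then give $V(f,T)\ge c$. Since $\Gamma(f,I)\le R$, at most $CR$ cells of $I$ are not good. With probability at least $1-e^{-t}$ they contain at most $C(R+t)$ observations, and then they contribute at most $C(R+t)$. From now on, all functions are restricted to the good cells.

*Reduction to a polynomial on each cell.* Let $\Pi$ be the orthogonal projection onto the polynomials in $\mathbb L^2(Q,dx)$, applied on each good cell. Put
$$|u|_A^2=\sum_{Q\subset A,\ Q\text{ good}}\ \sup_Q|u/f|^2.$$
On a good cell, $1/2\le nf\,l(Q)\le2$, and both neighbours have length at least $l(Q)/2$. For $y\in Q$ it follows that $d_{Q^*}(y)\ge cn\,l(Q)^k$, while $\sup_Q|e_y-\Pi e_y|\le Cl(Q)^{k-1}$. Therefore
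$$|\Pi u|_A\le C\|u\|_A,\qquad\sup_Q|g-\Pi g|/f\le CV(g,Q^*). \tag{3.2}$$

Let $n_Q$ be the number of observations in $Q$. Replacing $g$ by $\Pi g$ changes $\nu(\psi[g,g'])$ by at most
$$C\sum_Q(1+n_Q)\min\{1,V(g,Q^*)\}. \tag{3.3}$$
By (3.1), at most $3R^48^i$ cells have $V^*(Q^*)>2^{-i}$. Since $\Pr[n_Q>x]\le e^{2-x}$, outside an event of probability $Ce^{-t}$ all these cells have $n_Q\le C(t+i)$, simultaneously for $i\ge0$. For any given $g$, at most $3R2^{3i/4}$ cells have $V(g,Q^*)>2^{-i}$. Thus (3.3) is at most
$$C\sum_{i\ge0}R2^{-i/4}(t+i)\le CRt.$$
The same count gives $\sum_Q\min\{1,V(g,Q^*)\}\le CR$. The function $g'$ is treated in the same way.

*Approximation.* Let $\delta=2^{-i}$ with $i\ge0$. Merge the cells of $I$ at level $\delta$, using $V^*$ in place of $V$. By (3.1), this gives a partition which is independent of $g$ and has at most $2R^4\delta^{-3}+1$ pieces. Now merge these pieces using $V(g,\cdot)$. We obtain at most $3R\delta^{-3/4}$ blocks $A$, each of which is a cell or has $V(g,A)\le\delta$.

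By (2.5) and (3.2), on each such block $\Pi g$ is within $C\delta$ of a polynomial in the norm $|\cdot|_A$. By (2.1), this polynomial is within $CR^2$ of $\Pi f$. We may therefore round it to a fixed $\delta$-net with at most $(CR^2/\delta)^k$ elements. The resulting piecewise polynomial $g_i$ satisfies
$$\sup|\Pi g-g_i|/f\le C2^{-i},\qquad|\Pi g-g_i|_I^2\le CR2^{-5i/4}. \tag{3.4}$$
Counting partitions and net points shows that, as $g$ varies, $g_i$ ranges over a fixed set whose cardinality has logarithm at most $CR2^{3i/4}(t+i)$.

*Chaining.* If $|\xi|\le b$ and $n\int\xi^2f\le w$, Bernstein's inequality gives $|\nu(\xi)|\le(2wx)^{1/2}+bx$ with probability at least $1-2e^{-x}$. Apply it, with $x=CR2^{3i/4}(t+i)$, to all the increments $\psi[g_{i+1},g'_{i+1}]-\psi[g_i,g_i']$. By (3.4), outside an event of probability $Ce^{-t}$, their contributions add up to at most $C\sum_iR2^{-i/4}(t+i)\le CRt$.

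The initial term remains. Since $f\min(1,|u|/f)^2\le2\varphi(u)$, comparison with $g_*$ gives $n\int\psi[g,g']^2f\le CE$. By (3.2) and (3.4), it follows that $n\int\psi[g_0,g_0']^2f\le C(E+R)$. Bernstein's inequality with $x=CRt$ completes the proof. $\square$

We now turn to the likelihood equations. Write $\hat\mu=\mu_{\hat f}$, and define
$$\Lambda_A(s)=\sum_{X_i\in A}\frac{s(X_i)}{\hat f(X_i)}-n\int_As,\qquad\Lambda=\Lambda_{(0,\infty)},\qquad D(y)=-\Lambda(e_y).$$
Differentiating the likelihood along the segment from $\hat f$ to $e_y/\|e_y\|_1$ gives $D\ge0$. Since $\Lambda(\hat f)=0$, we have
$$D=0\quad\hat\mu\text{-a.e.},\qquad\Lambda(s)+\int D\,d\mu_s=0\quad\text{for all }s\in\mathscr K-\mathscr K. \tag{3.5}$$
Let $F_n$ be the empirical distribution function, $\hat F$ the distribution function of $\hat f$, and $z_j$ the left endpoint of $Z_j$.

**PROPOSITION 3.** *For $1\le j\le N$ there is a random variable $\rho_j\ge1$, with $\Pr[\rho_j>r]\le C\exp(-cr^{1/16})$ for all $r>0$, such that*
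$$\Phi_j(\hat f-f)\le\rho_j^{3/2},\qquad|\hat F(z_j)-F_n(z_j)|\le C\rho_j^3\Big(\frac{p_{j-1}+p_j}n\Big)^{1/2}. \tag{3.6}$$

**PROOF.** Put
$$f_*=(f+\bar f)/2,\qquad\mu_*=\mu_{f_*},\qquad m=\max(\hat f,f_*/2),\qquad B=(f_*/\hat f-2)_+.$$
Then $\bar\mu\le2\mu_*$ and $\Phi_i(f_*-f)\le C$. Each of $f,\bar f,\hat f$ is at most $4m$. Since $1/\hat f=1/m+B/f_*$ at the observations,
$$\Lambda_A(s)=n\int_A\frac{s(f-m)}m+\sum_{X_l\in A}\frac{sB}{f_*}(X_l)+\nu(1_As/m) \tag{3.7}$$
whenever $|s|$ is bounded by a multiple of $m$.

We shall use three pointwise inequalities, in which $v_*=f_*-\hat f$:
$$\begin{gathered}w^2/m\le C\varphi(w)\ \text{ if }|w|\le Cm,\qquad\varphi(f-m)\le\varphi(\hat f-f)+\varphi(f_*-f),\\ \varphi(v_*)\le3v_*^2/m+\varphi(f_*-f).\end{gathered} \tag{3.8}$$
The first follows from $f\le4m$. The second holds because $m$ lies between $\hat f$ and $f_*$. The third is trivial if $|v_*|\le|f_*-f|$, and otherwise follows from $m\le\hat f+f_*\le3(f+|v_*|)$.

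Define
$$E_i=\Phi_i(\hat f-f)+\int_{Z_i}D\,d\mu_*+\sum_{X_l\in Z_i}B(X_l),\qquad T_r=\sum_{|i-j|\le r}E_i.$$
These quantities are almost surely finite. Below, $r$ is a power of $2$ which is at least a large constant $r_0=r_0(k)$.

*The random term.* Let $I$ be the union of the zones with $|i-j|<2r$. For a large constant $C_1$, consider the convex set
$$\mathscr G=\Big\{g\in\mathscr K:\sum_{|i-j|\le2r}\Phi_i(g-f)\le C_1r^{3/2}\Big\}.$$
It contains $f$ and $f_*$. By (2.6), (2.10) and Hölder's inequality, its members satisfy $\Gamma(g,I)\le Cr^{11/8}$.

Let $\psi(x,a,b)$ be the truncation to $[-2,2]$ of
$$\frac{b-(a+f_*(x))/2}{\max(a,f_*(x)/2)}.$$
Both $\psi/10$ and $1_{Z_j}\psi/10$ satisfy the assumptions of Lemma 4, with $g_*=f_*$. Take $t=r^{1/16}$, and let $\Omega_r$ be the event on which the two conclusions hold. It has probability at least $1-C\exp(-r^{1/16})$.

Call $s\in\mathscr K-\mathscr K$ *admissible* if
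$$|\mu_s|\le(\hat\mu+\mu_*)/2,\qquad\sum_{|i-j|\le2r}\Phi_i(s)\le r^{3/2}.$$
Suppose that $\Omega_r$ occurs and that $T_{2r}\le(2r)^{3/2}$. For admissible $s$, both $\hat f$ and $g'=(\hat f+f_*)/2+s$ lie in $\mathscr G$. Also $|s|\le3m/2$, so $\psi[\hat f,g']=s/m$. Hence
$$|\nu(1_Is/m)|+|\nu(1_{Z_j}s/m)|\le Cr^{47/32}\qquad\text{for every admissible }s. \tag{3.9}$$

*Passing from $2r$ to $r$.* Under the same two assumptions, we show that $T_r\le r^{3/2}$.

On each side of $j$, there are $r/2$ indices $i$ with $r<|i-j|<2r$ and $E_i\le12r^{1/2}$. Let the sequence $(\theta_i)$ rise by $2/r$ at the chosen indices on the left and fall by $2/r$ at those on the right, starting and ending at $0$. Apply Lemma 2 to $v_*$ with this sequence. Then $\theta=1$ on the zones with $|i-j|\le r$, and $s$ vanishes off $I$. We bound the terms of (3.5) and (3.7) from below.

First, the coefficient of $\bar\mu$ in (2.9) is at most $Cr^{-1/2}$. Since $D\ge0$ and $D=0$ $\hat\mu$-almost everywhere,
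$$\int D\,d\mu_s\ge\sum_{|i-j|\le r}\int_{Z_i}D\,d\mu_*-Cr^{-1/2}T_{2r}.$$

Second, where $B>0$ we have $v_*\ge f_*/2$ and $u\le Cf_*$. Therefore
$$\sum_l\frac{sB}{f_*}(X_l)\ge\frac12\sum_{|i-j|\le r}\ \sum_{X_l\in Z_i}B(X_l)-Cr^{-1}T_{2r}.$$

Third, $v_*(f_*-m)\ge v_*^2/2$. Together with (2.8), this gives on $I$
$$\frac{s(f-m)}m\ge\frac{\theta v_*^2}{4m}-\frac{(f-f_*)^2}m-\frac{u^2+(f-m)^2}{rm}.$$
By (3.8) and (2.8), it follows that
$$n\int\frac{s(f-m)}m\ge c\sum_{|i-j|\le r}\Phi_i(\hat f-f)-Cr-Cr^{-1}T_{2r}.$$

Finally, Lemma 2 shows that a small constant multiple of $s$ is admissible, so (3.9) controls $\nu(s/m)$. Adding the four estimates in (3.5) gives
$$T_r\le C(r+r^{47/32})\le r^{3/2},$$
provided $r_0$ is large enough.

Let $\rho_j$ be the smallest $r$ such that $\Omega_{r'}$ occurs for all powers of two $r'\ge r$. It has the stated tail. The inequality $T_r\le r^{3/2}$ holds for very large $r$, because $\sum_iE_i$ is finite. By downward induction it holds for all $r\ge\rho_j$. This proves the first part of (3.6).

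*The distribution function.* Take $r=\rho_j$, $p=p_{j-1}+p_j$ and $v=(np)^{-1/2}\hat f$. Then $\Phi_{j-1}(v)+\Phi_j(v)\le Cr^{3/2}$. Let $s$ and $s'$ be given by Lemma 2 for the sequences $\theta_i=1_{\{i\le j\}}$ and $\theta_i=1_{\{i=j\}}$, respectively.

By (3.5) and (2.9), $|\Lambda(s)|\le Cr^3$. Next consider (3.7) with $A=Z_j$. Since $|s|\le Cm$, its first two terms are at most $Cr^{3/2}$ in absolute value. For the third, note that $s=s'$ on $Z_j$ and that $cr^{-3/2}s'$ is admissible. By (3.9), this term is at most $Cr^3$ in absolute value.

The function $s$ equals $v$ to the left of $Z_j$ and vanishes to its right. Hence
$$(n/p)^{1/2}|F_n(z_j)-\hat F(z_j)|=|\Lambda(s)-\Lambda_{Z_j}(s)|\le Cr^3.\qquad\square$$

**THEOREM 1.** *Let $k\ge2$. There are constants $c,C>0$, depending only on $k$, such that for every $f\in\mathscr F_k$ and every $n\ge1$,*
$$c\,\mathscr L_k(f,n^{-1/2})\le R_n(f,\hat f)\le C\,\mathscr L_k(f,n^{-1/2}).$$
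*For every $q\in[1,\infty)$, the upper bound also holds for $(\mathbb E_f\|\hat f-f\|_1^q)^{1/q}$, with a constant depending only on $k$ and $q$.*

**PROOF.** By Proposition 2, we may replace the functional by $\mathscr S$. From (2.1), (3.6) and $p_j\ge1/n$ we get
$$\|\hat f-f\|_1\le2\sum_{j=1}^N\rho_j^{3/2}(p_j/n)^{1/2}.$$
The $\rho_j$ have uniformly bounded moments of each order, so Minkowski's inequality gives the upper bounds.

For the lower bound, write $R_n=R_n(f,\hat f)$. If $|\xi|\le1$ and $n\operatorname{Var}\xi(X_1)\ge c$, comparison of the second and fourth moments gives
$$\mathbb E|\nu(\xi)|\ge c\,[n\operatorname{Var}\xi(X_1)]^{1/2}. \tag{3.10}$$

Let $a$ be the median of $f$, and put $\xi=e_a/a^{k-1}$. This function vanishes with probability $1/2$. It is at least $2^{1-k}$ on $(0,a/2)$, which has probability at least $1/4$. Its variance is therefore at least $c$. Since $\xi\hat f\in\mathscr K$, we have $\Lambda(\xi\hat f)\le0$, that is, $n\int\xi(\hat f-f)\ge\nu(\xi)$. Taking positive parts and using (3.10) gives
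$$R_n\ge cn^{-1/2}. \tag{3.11}$$

Put $z_j=0$ for $j<1$ and $z_j=\infty$ for $j>N$. At these points $\hat F=F_n$. Divide $\mathbb Z$ into consecutive groups of $M$ indices, with $M$ even, and let $P_i$ be the total probability of the zones in group $i$. In each group, choose consecutive indices $j_i-1,j_i$ with $p_{j_i-1}+p_{j_i}\le2P_i/M$. Proposition 3 gives
$$\mathbb E|\hat F(z_{j_i})-F_n(z_{j_i})|\le C\big(P_i/(Mn)\big)^{1/2}.$$

The interval $I_i=(z_{j_{i-1}},z_{j_{i+1}}]$ has probability at least $P_i$. Each point lies in at most two of these intervals, so at most three of them have probability greater than $1/2$. For each of the others with $P_i>0$, (3.10) gives $\mathbb E|\nu(1_{I_i})|\ge c(nP_i)^{1/2}$. Therefore
$$2R_n\ge\sum_i\mathbb E\Big|\int_{I_i}(\hat f-f)\Big|\ge(c-CM^{-1/2})\sum_i(P_i/n)^{1/2}-Cn^{-1/2}.$$
Fix $M$ large. Since $\sum_i(P_i/n)^{1/2}\ge M^{-1/2}\mathscr S$, this inequality and (3.11) give $R_n\ge c\mathscr S$. $\square$

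## 4. Some properties of the functional

*Local optimality.* A single density can be estimated without error by an estimator that guesses it. To measure difficulty, we therefore use a neighbourhood of $f$ whose radius is of the order of the error itself.

**THEOREM 2.** *Let $k\ge2$, $f\in\mathscr F_k$ and $n\ge1$. Put $r=\mathscr L_k(f,n^{-1/2})$ and $\mathscr B=\{g\in\mathscr F_k:\|g-f\|_1\le r\}$. Then*
$$cr\le\inf_{\tilde f}\sup_{g\in\mathscr B}R_n(g,\tilde f)\le\sup_{g\in\mathscr B}R_n(g,\hat f)\le Cr.$$
*The infimum is over all estimators, including those which depend on $f$.*

**PROOF.** The last inequality follows from Theorem 1 and Proposition 2.

For the first, call a nonempty zone $Z_j$ *dominant* if $p_{j-1}$ and $p_{j+1}$ are at most $16p_j$. Any other zone has a neighbour whose term in $\mathscr S$ is more than four times its own. The dominant zones therefore carry at least half of $\mathscr S$. By keeping one residue class modulo $3$, we obtain a set $U$ of dominant indices with
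$$\sum_{j\in U}(p_j/n)^{1/2}\ge\mathscr S/6.$$

Fix $j\in U$. Let $x$ and $y$ be the first quartile and the median of $f$ conditioned on $Z_j$, and put $\xi=e_y/(y-x)^{k-1}$. To the left of $x$ we have $f\ge p_j/(4(y-x))$. By dominance, $Z_{j-1}\cup Z_j$ extends at most $66(y-x)$ to the left of $y$. Hence $\xi\le C$ on the three zones around $j$.

Let $s'$ and $s''$ be the localizations at $j$ of the functions $(np_j)^{-1/2}\xi f$ and $(np_j)^{-1/2}f$, both of which belong to $\mathscr K$. Lemma 2 gives
$$\Phi(s')+\Phi(s'')\le C,\qquad\mu_{s'}\ge-C\bar\mu,\qquad|\mu_{s''}|\le C(\mu_f+\bar\mu).$$
Choose $a\ge0$ and $b$, with $a^2+b^2=1$, such that $s_j=as'+bs''$ has integral zero. Then $\Phi(s_j)\le C$ and $\mu_{s_j}\ge-C(\mu_f+\bar\mu)$.

On $Z_j$ we have $s_j=(np_j)^{-1/2}(a\xi+b)f$. If $|b|\ge1/3$, then $|a\xi+b|\ge1/3$ to the right of $y$. Otherwise $a\xi+b\ge1/3$ to the left of $x$. Together with (2.1), this shows that
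$$c(p_j/n)^{1/2}\le\|s_j\|_1\le C(p_j/n)^{1/2}.$$

For $\omega\in\{0,1\}^U$, define
$$g_\omega=\frac{f+\lambda\bar f}{1+\lambda\int\bar f}+\varepsilon\sum_{j\in U}\omega_js_j.$$
The $s_j$ live on disjoint sets, and so do their mixing measures. By Proposition 1, $\int\bar f\le C$. Choose first $\lambda$ and then $\varepsilon$ small, depending only on $k$. Then $g_\omega\in\mathscr F_k$, $g_\omega\ge f/4$, and
$$\|g_\omega-f\|_1\le C(\lambda+\varepsilon)\mathscr S\le r.$$

If $\omega$ and $\omega'$ differ only at $j$, then, for small $\varepsilon$,
$$n\int\big(g_\omega^{1/2}-g_{\omega'}^{1/2}\big)^2\le3\Phi(\varepsilon s_j)\le1/4.$$
The two laws of the sample are thus within $1/2$ in total variation. We conclude as in Assouad (1983). For any estimator, the two risks, restricted to the three zones around $j$, add up to at least $\varepsilon\|s_j\|_1/2$. Averaging over $\omega$ and summing over $j$ gives a maximal risk of at least $\frac\varepsilon4\sum_{j\in U}\|s_j\|_1\ge cr$. $\square$

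*A uniform rate.* The next bound covers many unbounded and long-tailed densities.

**COROLLARY 1.** *If $f\in\mathscr F_k$ and $M(f)=\int_0^\infty(f(x)/x)^{1/2}dx$ is finite, then for all $n$,*
$$R_n(f,\hat f)\le C\big(M(f)^2/n\big)^{k/(2k+1)}.$$
*In particular, if $f\le H$ and $f$ vanishes outside $(0,\ell]$, the risk is at most $C(\log(1+H\ell)/n)^{k/(2k+1)}$.*

**PROOF.** Let $T_i=(2^i,2^{i+1}]$. By (1.1) and monotonicity,
$$2^{ik}\mu_f(T_i)\le Cf(T_{i-1}),\qquad\sum_if(T_i)^{1/2}\le CM(f).$$
Divide each $T_i$ with $|i|\le i_0$ into $m$ equal intervals $J$, and use $b(f,J)\le\mu_f(J)l(J)^k$. Letting $i_0\to\infty$ gives
$$\mathscr L_k(f,n^{-1/2})\le C\big[m^{-k}+M(f)(m/n)^{1/2}\big].$$
If $M(f)^2\le n$, take $m=\lceil(n/M(f)^2)^{1/(2k+1)}\rceil$. Otherwise use $R_n\le2$. For the last assertion, splitting the integral at $1/H$ gives $M(f)\le2+(\log H\ell)^{1/2}$. $\square$

*The parametric rate.* If $\mu_f$ consists of $m$ atoms, the partition at those atoms gives $R_n(f,\hat f)\le C(m/n)^{1/2}$. The lower bound in Theorem 1 allows a complete description.

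**COROLLARY 2.** *For $f\in\mathscr F_k$, the following statements are equivalent.*

(i) $\sup_nn^{1/2}R_n(f,\hat f)<\infty$.

(ii) $\liminf_nn^{1/2}R_n(f,\hat f)<\infty$.

(iii) *There are at most countably many disjoint intervals $J_i$, of total probability one, such that $f$ is a polynomial on each of them and $\sum_if(J_i)^{1/2}<\infty$.*

**PROOF.** Assume (iii). Use the partition formed by $J_1,\dots,J_m$ and the components of their complement, and let $m\to\infty$. By subadditivity of the square root, $\mathscr L_k(f,z)\le z\sum_if(J_i)^{1/2}$. This gives (i), which implies (ii).

Under (ii), Theorem 1 provides a sequence of partitions whose bias terms tend to zero, while $\sum_Jf(J)^{1/2}$ stays below some finite $A$. Number the intervals of each partition by decreasing probability, adding empty ones if necessary. The $i$th interval has probability at most $(A/i)^2$.

Along a subsequence, its endpoints converge in $[0,\infty]$ for every $i$. The open limiting intervals are disjoint, and their probabilities add up to one by dominated convergence. By Fatou's lemma, the square roots of these probabilities have a finite sum. Finally, $b(f,\cdot)$ vanishes on each compact subinterval of a limiting interval, so $f$ is a polynomial there. $\square$

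## 5. Conclusion

For each $k\ge2$, each $k$-monotone density $f$ and each $n$, three quantities agree up to factors depending only on $k$. They are the risk of the maximum likelihood estimator at $f$, the best bias-plus-error bound for piecewise polynomials, and the local minimax risk of Theorem 2. In this sense, the functional (1.2) has the meaning that Birgé proposed for its histogram version. Maximum likelihood attains it without being given a partition, a bound on $f$ or the right endpoint of its support.

Some questions remain. The proof gives no useful dependence on $k$, so it does not reach completely monotone densities. It does not describe the risk when $f$ lies slightly outside the model. Finally, the choice of $\bar f$ in (2.7) makes sense in other convex models, and it would be interesting to know which of them admit a substitute for Lemma 1.
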